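# ASYMPTOTIC POWER OF THE BAI–SARANADASA TEST FOR INDEPENDENT FACTORS WITHOUT MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Saranadasa (1996) found the asymptotic power of their two-sample test when the errors are linear combinations of independent factors with four moments. We keep this model, with a common error distribution and sample sizes of the same order. We determine the asymptotic law of the statistic under all shifts, assuming no moments and no relation between dimension and sample size. Apart from nondegeneracy, the only further condition is that the heavy tailed part of a winsorized covariance matrix has no dominant eigenvalue. The law contains two random corrections to normal theory, and yields a necessary and sufficient condition for the original power formula. For factors with a fixed common law of finite variance, and dimension proportional to sample size, that formula holds for all loading matrices whose covariance has no dominant eigenvalue if and only if $x^{8/3}P(|z|>x)\to0$. If the winsorized covariance has no dominant eigenvalue and neither sample is more than twice the other, the 5% test has asymptotic size at most 5%, however heavy the tails.

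*Key words and phrases:* Heavy tails, high dimension, power function, self-normalization, stable law, two-sample test.

## 1. Introduction

When many variables are recorded on many subjects, a few measurements will be extreme even if each variable has only a moderately heavy tail. It is therefore natural to ask how much of the normal theory of a high dimensional test survives such measurements, and what takes its place when it fails. We answer these questions for the test of Bai and Saranadasa (1996).

Consider two $p$-variate samples with sizes $N_1,N_2$, sample means $\bar{\mathbf x}_1,\bar{\mathbf x}_2$ and pooled covariance matrix $S_n$. Put $N=N_1+N_2$, $n=N-2$ and $\tau=N/(N_1N_2)$. The test rejects equality of the locations $\mu_1,\mu_2$ when $Z$ exceeds the normal quantile $\xi_\alpha=\Phi^{-1}(1-\alpha)$, where

$$Z=\frac{M_n}{\tau B_n\sqrt{2(n+1)/n}},\quad M_n=\|\bar{\mathbf x}_1-\bar{\mathbf x}_2\|^2-\tau\,\mathrm{tr}S_n,\quad B_n^2=\frac{n^2\,\mathrm{tr}S_n^2-n(\mathrm{tr}S_n)^2}{(n+2)(n-1)}.\tag{1.1}$$

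We set $Z=0$ if $B_n=0$. Let $\beta(\mu)$ be the power at $\mu=\mu_1-\mu_2$. The main result of Bai and Saranadasa, their Theorem 4.1, is

$$\beta(\mu)-\Phi\Big(-\xi_\alpha+\frac{n\kappa(1-\kappa)\|\mu\|^2}{\sqrt{2\,\mathrm{tr}\Sigma^2}}\Big)\to0 .\tag{1.2}$$

Their errors have the form $\Gamma\mathbf z$, where the components of $\mathbf z$ are independent and standardized with a common finite fourth moment, and $\Sigma=\Gamma\Gamma'$. They assume that $p/n$ has a positive limit, $N_1/N\to\kappa\in(0,1)$, $\mu'\Sigma\mu=o(\tau\,\mathrm{tr}\Sigma^2)$ and

$$\lambda_{\max}(\Sigma)=o\big(\sqrt{\mathrm{tr}\Sigma^2}\big).\tag{1.3}$$

Later work has mainly relaxed the conditions on dimension and covariance. Chen and Qin (2010) deleted the squared norms of the observations from the statistic, and allowed unequal covariances and arbitrary $p/n$. Zhang, Guo, Zhou and Cheng (2020) used chi-square mixtures. Wang and Xu (2022) calibrated the Chen–Qin statistic for arbitrary covariances under a fourth moment condition. Wang (2026) obtained a noncentral Gaussian approximation, uniform in the shift, under bounds on the kurtosis of projections and on the variance of the squared norm. For unstudentized U-statistics, Huang, Liu, Duncan and Gandy (2023) need only moments of some order above two. In each of these results the statistic behaves as it would for normal data. Heavier tails are usually met by changing the statistic, as in Wang, Peng and Li (2015).

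To our knowledge, the power of (1.1) has not been determined when the fourth moment is infinite. Theorem 3.1 gives its asymptotic law in the independent factor model under a spectral condition, without requiring even a first moment. The condition is automatic, for every $\Gamma$, if the squared standardized factors are uniformly integrable. The answer is in general not the normal theory one. In Section 4 we deduce exactly when (1.2) holds; for $p$ proportional to $n$, the critical tail exponent is $8/3$ rather than $4$. Section 5 treats size and power beyond that boundary. Technical proofs are collected in the Appendix.

Several ideas are borrowed. Efron (1969) used conditioning to explain the conservatism of Student's test. Self-normalized stable limits are due to Logan, Mallows, Rice and Shepp (1973), and their series form to LePage, Woodroofe and Zinn (1981). The dominance of the diagonal in heavy tailed sample covariance matrices appears in Davis, Pfaffel and Stelzer (2014) and Heiny and Mikosch (2017). Li, Pan, Xie and Zhou (2024) found an exact tail condition, with exponent 3, for spectral statistics of correlation matrices. Our use of Lindeberg's replacement follows Rotar' (1979) and Wang and Xu (2022).

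## 2. Behavior of the Variance Estimator

Throughout the paper we assume the following.

(a) The observations are $\mathbf x_i=\mu_1+\Gamma\mathbf z_i$ for $i\le N_1$ and $\mathbf x_i=\mu_2+\Gamma\mathbf z_i$ for $N_1<i\le N$. The matrix $\Gamma$ has nonzero columns $\gamma_1,\dots,\gamma_m$. The $\mathbf z_i$ are i.i.d. vectors with independent components $z_{ik}$ of arbitrary distributions.

The integers $p,m$, the parameters and the distributions may all depend on $n$. We write $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order, and $C$ for constants not depending on $n$. Fix a median of each factor and put

$$\mathbf g_k=\gamma_k/\|\gamma_k\|,\qquad r_{kl}=\mathbf g_k'\mathbf g_l,\qquad y_{ik}=\|\gamma_k\|(z_{ik}-\mathrm{med}\,z_{1k}).$$

Up to a common translation, the $i$th error is $\sum_ky_{ik}\mathbf g_k$. Let $\varepsilon_i=\sqrt{N_2/N_1}$ in the first sample and $\varepsilon_i=-\sqrt{N_1/N_2}$ in the second. Then

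$$\sum_i\varepsilon_i=0,\qquad\sum_i\varepsilon_i^2=N,\qquad\varepsilon_i^2-1=h\varepsilon_i,\quad\text{where } h=\frac{N_2-N_1}{\sqrt{N_1N_2}}.\tag{2.1}$$

Let $\mathcal C$ be the $\sigma$-field generated by the order statistics of each column $\mathbf y_k=(y_{1k},\dots,y_{Nk})'$. Given $\mathcal C$, the columns are independent uniform permutations of fixed numbers. Put $d=N-1$. For an array $f_{ik}=f_k(y_{ik})$, the contrasts $X_k(f)=\sum_i\varepsilon_if_{ik}$ therefore satisfy

$$E(X_k(f)\mid\mathcal C)=0,\qquad E(X_k(f)^2\mid\mathcal C)=\frac Nd\sum_i(f_{ik}-\bar f_k)^2\le2\sum_if_{ik}^2.\tag{2.2}$$

Finally, let $W_k=\sum_i(y_{ik}-\bar y_k)^2$, $A=(r_{kl}\sqrt{W_kW_l})$ and $\hat\Sigma=d^{-1}\sum_kW_k\mathbf g_k\mathbf g_k'$. Note that $\|A\|_F^2=d^2\,\mathrm{tr}\hat\Sigma^2$.

**Theorem 2.1.** *Under* (a), *for $N\ge4$ and an absolute constant $C$,*

$$E\big(|B_n^2-\mathrm{tr}\hat\Sigma^2|\ \big|\ \mathcal C\big)\le CN^{-1/2}\,\mathrm{tr}\hat\Sigma^2 .$$

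**Remark 2.1.** The matrix $\hat\Sigma$ is the covariance the errors would have if each factor had its sample variance as its true variance. Thus $B_n^2$ is always ratio-consistent, but for a random target.

**Proof.** Condition on $\mathcal C$ and discard the indices with $W_k=0$. The case $A=0$ is trivial, so rescale to $\|A\|_F=1$. Let

$$\mathbf e=N^{-1/2}(\varepsilon_1,\dots,\varepsilon_N)',\qquad P_0=I_N-\mathbf 1\mathbf 1'/N,\qquad P=P_0-\mathbf e\mathbf e'.$$

The unit vectors $\mathbf u_k=P_0\mathbf y_k/\sqrt{W_k}$ are independent, with $E\mathbf u_k=0$ and $E\mathbf u_k\mathbf u_k'=P_0/d$. Define

$$K=\sum_kA_{kk}(\mathbf u_k\mathbf u_k'-P_0/d)+\sum_{k\ne l}A_{kl}\mathbf u_k\mathbf u_l'.$$

This differs from the Gram matrix of the centered errors by a multiple of $P_0$. That multiple cancels in $B_n^2$, so

$$\begin{aligned}N(N-3)B_n^2&=\|PKP\|_F^2-(\mathrm{tr}PK)^2/n\\&=\|K\|_F^2-2\|K\mathbf e\|^2+(\mathbf e'K\mathbf e)^2-(\mathrm{tr}K-\mathbf e'K\mathbf e)^2/n.\end{aligned}\tag{2.3}$$

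Put $F=\|K\|_F^2$. Terms of $K$ with different index sets are orthogonal, whence

$$EF=\Big(1-\frac1d\Big)\sum_kA_{kk}^2+\Big(1+\frac1d\Big)\sum_{k\ne l}A_{kl}^2,\qquad E(\mathrm{tr}K)^2\le\frac2d\|A\|_F^2.\tag{2.4}$$

By exchangeability $EK^2$ is a multiple of $P_0$, so $E(\mathbf e'K\mathbf e)^2\le E\|K\mathbf e\|^2=EF/d$. It remains to show that $\mathrm{Var}F\le C/d$.

Fix $k$, put $\mathbf s=\sum_{l\ne k}A_{kl}\mathbf u_l$, and let $K_k$ be the expectation of $K$ over $\mathbf u_k$. Apart from terms free of $\mathbf u_k$, the variable $F$ equals

$$2A_{kk}\mathbf u_k'K_k\mathbf u_k+4\mathbf u_k'K_k\mathbf s+2(\mathbf u_k'\mathbf s)^2+4(1-1/d)A_{kk}\mathbf u_k'\mathbf s .$$

Since $\|\mathbf u_k\|=1$, its variance over $\mathbf u_k$ is at most

$$Cd^{-1}(\|K_k\|_F^2+\|\mathbf s\|^2)(A_{kk}^2+\|\mathbf s\|^2).$$

Also $E\|\mathbf s\|^4\le3(\sum_lA_{kl}^2)^2$, and $E\|K_k\|_F^4\le EF^2$ by Jensen's inequality. The inequality of Efron and Stein (1981) bounds $\mathrm{Var}F$ by the sum over $k$ of the expected variances over $\mathbf u_k$. By Cauchy–Schwarz,

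$$\mathrm{Var}F\le Cd^{-1}\big(1+\sqrt{EF^2}\big)\le Cd^{-1}\big(3+\sqrt{\mathrm{Var}F}\big).$$

Hence $\mathrm{Var}F\le C/d$, which proves the theorem.

The same cancellation occurs in the numerator. With $\nu=\sqrt{N_1N_2}\,\mu$, we have

$$N_1N_2M_n=\Big(1+\frac1n\Big)\Omega-\frac Nn\mathrm{tr}K+2\sum_kX_k(y)\,\mathbf g_k'\nu+\|\nu\|^2,\tag{2.5}$$

where $\Omega=N\mathbf e'K\mathbf e=\|\sum_kX_k(y)\mathbf g_k\|^2-(N/d)\sum_kW_k$.

## 3. Asymptotic Power without Moment Conditions

We first need a substitute for $\Sigma$. For $t>0$, let $v_k(t)$ be the variance of $\max\{-t,\min(y_{1k},t)\}$, and let $\Sigma(t)=\sum_kv_k(t)\mathbf g_k\mathbf g_k'$. A bounded variable $Y$ with median zero has $(EY)^2\le EY^2/2$, by Cauchy–Schwarz applied to its positive and negative parts. Therefore

$$\tfrac12E\min(y_{1k}^2,t^2)\le v_k(t)\le E\min(y_{1k}^2,t^2).\tag{3.1}$$

We winsorize at a level $t=t_n>0$ solving

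$$t^2=N\|\Sigma(t)\|_F.\tag{3.2}$$

A solution exists as soon as $P(y_{1k}\ne0)>2/N$ for one $k$. Indeed, $N\|\Sigma(t)\|_F/t^2$ is continuous, vanishes at infinity and, by (3.1), then exceeds one near zero. Write $v_k=v_k(t)$, $\Sigma_*=\Sigma(t)$ and $s_*=\|\Sigma_*\|_F$. Our remaining conditions are:

(b) $N_1/N\to\kappa\in(0,1)$;

(c) $t>0$ solves (3.2), and for every $\delta\in(0,1)$,

$$\lambda_{\max}\Big(\sum_kE\big[\min(y_{1k}^2,t^2);\ y_{1k}^2>\delta Nv_k\big]\,\mathbf g_k\mathbf g_k'\Big)=o(s_*).\tag{3.3}$$

Thus dominant eigenvalues are excluded only from the part of the covariance that comes from large values of the factors. By (3.1), condition (3.3) follows from

$$\lambda_{\max}(\Sigma_*)=o(s_*).\tag{3.4}$$

**Lemma 3.1.** (i) *Suppose that the factors have a common law, possibly depending on $n$, whose atoms all have mass below $1-2/N$. If $\max_k\|\gamma_k\|/\min_k\|\gamma_k\|$ is bounded and $\Gamma\Gamma'$ satisfies* (1.3), *then* (c) *and* (3.4) *hold.*

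(ii) *Suppose that the factors have mean zero and variance one, and that their squares are uniformly integrable over $k$ and $n$. Then* (c) *holds for every sequence $\Gamma$, with a $t$ for which $(1-o(1))\Sigma\preceq\Sigma_*\preceq\Sigma$.*

**Proof.** In (i), (3.1) shows that the numbers $v_k/\|\gamma_k\|^2$ have bounded ratios. Hence $\Sigma_*$ lies between two comparable multiples of $\Gamma\Gamma'$.

In (ii), the medians lie in $[-1,1]$ and $v_k(t)\le\|\gamma_k\|^2\le\|\Sigma\|_F$. If $t^2\ge N\|\Sigma\|_F/2$, then $t^2/\|\gamma_k\|^2\ge N/2$, so $v_k(t)/\|\gamma_k\|^2\to1$ uniformly. By continuity, (3.2) has a solution in this range for large $n$. Uniform integrability then bounds the matrix in (3.3) by $o(1)\Sigma$. This proves the lemma.

The effect of the tails is carried by two random variables,

$$D=\frac h{\sqrt2\,t^2}\sum_{i,k}\varepsilon_iy_{ik}^2,\qquad V=\frac1{t^4}\sum_{i,k}y_{ik}^4 .$$

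By (2.2),

$$E(D\mid\mathcal C)=0,\qquad E(D^2\mid\mathcal C)\le h^2V.\tag{3.5}$$

Let $\mathbf G\sim N_p(0,\tau\Sigma_*)$ and $\zeta\sim N(0,1)$ be independent of the data. Define

$$Q=\frac{\|\mu+\mathbf G\|^2-\tau\,\mathrm{tr}\Sigma_*}{\sqrt2\,\tau s_*},\qquad\Delta=\frac{\|\mu\|^2}{\sqrt2\,\tau s_*},\qquad L=N\sum_kE\min(y_{1k}^4/t^4,1).$$

**Theorem 3.1.** *Assume* (a)–(c), *and put*

$$Z^*=\frac{Q+D}{\sqrt{1+V}}.$$

*Then $\sup_\mu|Ef(Z)-Ef(Z^*)|\to0$ for every continuous $f:[-\infty,\infty]\to\mathbb R$. In particular, for every $\delta>0$ and uniformly in $\mu\in\mathbb R^p$,*

$$P(Z^*>\xi_\alpha+\delta)-o(1)\le\beta(\mu)\le P(Z^*>\xi_\alpha-\delta)+o(1).\tag{3.6}$$

*If $V=O_p(1)$, one may take $\delta=0$. If* (3.4) *holds, $Q$ may be replaced by $\zeta+\Delta$.*

**Remark 3.1.** Under (3.4) and $V=O_p(1)$, the theorem reads

$$\sup_\mu\Big|\beta(\mu)-E\,\Phi\big(-\xi_\alpha\sqrt{1+V}+\Delta+D\big)\Big|\to0.\tag{3.7}$$

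Formula (1.2) corresponds to $D=V=0$. The variable $V$ inflates the critical value. The variable $D$ is an extra noise, which vanishes when $N_1=N_2$.

Since $Z$ is scale invariant, we take $t=1$ in the rest of this section and in the Appendix. Then $\Psi=N\Sigma_*$ has $\|\Psi\|_F=1$. Let $a_{ik}$ be $y_{ik}$ winsorized at $\pm1$, minus its expectation $c_k$. Put $\mathbf a_i=\sum_ka_{ik}\mathbf g_k$ and

$$T=\sum_{i\ne j}\varepsilon_i\varepsilon_j\mathbf a_i'\mathbf a_j+2\sum_i\varepsilon_i\mathbf a_i'\nu,\qquad T^*=\sqrt2\,Q-\|\nu\|^2 .$$

Both have mean zero and variance at most $2+4\|\nu\|^2$. The next two lemmas are proved in the Appendix.

**Lemma 3.2.** *Under* (a)–(c), *$1+L=O_p(1+V)$ and, for every sequence $\mu$,*

$$\|A\|_F^2=(1+V)(1+o_p(1)),\tag{3.8}$$

$$N_1N_2M_n=T+\|\nu\|^2+\sqrt2D+o_p\big(\sqrt{1+V}+\|\nu\|^2\big).\tag{3.9}$$

**Lemma 3.3.** *Assume* (a)–(c), *with $L$ and $\|\nu\|$ bounded. Fix $x\ge1$, and define $D^x,V^x$ as $D,V$ with $\min(|y_{ik}|,x)$ in place of $y_{ik}$. Then $(T,D^x,V^x)$ and $(T^*,D^x,V^x)$ are tight, and the difference of their characteristic functions tends to zero pointwise.*

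**Proof of Theorem 3.1.** It suffices to treat an arbitrary sequence $\mu$, and a Lipschitz $f$ that is constant near $-\infty$ and near $+\infty$. Passing to subsequences, assume that $L$ and $\|\nu\|$ converge in $[0,\infty]$. Put

$$Z^\circ=\frac{(T+\|\nu\|^2)/\sqrt2+D}{\sqrt{1+V}}.$$

By (3.5) and $T=O_p(1+\|\nu\|)$, we have $\|\nu\|^2/\sqrt{1+V}=O_p(1+|Z^\circ|)$. Theorem 2.1 and Lemma 3.2 now give $Z=Z^\circ+o_p(1+|Z^\circ|)$. An error of this order changes $f$ by $o_p(1)$, so we need only compare $Z^\circ$ with $Z^*$. Their difference is $(T-T^*)/\sqrt{2(1+V)}$.

Suppose that $L\to\infty$, which forces $V\to\infty$ in probability, or that $\|\nu\|\to\infty$. Then

$$T-T^*=O_p(1+\|\nu\|)=o_p\big(\sqrt{1+V}+\|\nu\|^2\big),$$

and $f(Z^\circ)-f(Z^*)\to0$ in probability.

Otherwise Lemma 3.3 applies. Take a continuous $\varphi$ with values in $[0,1]$, equal to one on $[0,x^4/2]$ and to zero on $[x^4,\infty)$. Then $\varphi(V)=\varphi(V^x)$, and $(D,V)=(D^x,V^x)$ wherever this is positive. Hence

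$$E[\{f(Z^\circ)-f(Z^*)\}\varphi(V)]\to0.$$

The corresponding expectation with $1-\varphi(V)$ is at most $Cx^{-2}E|T-T^*|\le Cx^{-2}$ in absolute value. Letting $x\to\infty$ proves the first assertion, and (3.6) follows.

By Carbery and Wright (2001), a quadratic polynomial in normal variables with variance at least one falls in any interval of length $\delta$ with probability at most $C\sqrt\delta$. Applied to $Q$ given $(D,V)$, this allows $\delta\downarrow0$ in (3.6) when $V=O_p(1)$.

Finally, assume (3.4). The part of $Q$ linear in $\mathbf G$ has variance $o(1)\Delta$, and the centered quadratic part tends to $N(0,1)$ by Lyapunov's theorem. A quantile coupling, independent of the data, gives $Q=\zeta+\Delta+o_p(1+\Delta)$. This error is negligible as above, and the proof is finished.

## 4. Range of Validity of the Normal Power Formula

**Theorem 4.1.** *Assume* (a)–(c), *and fix $\alpha\in(0,1/2)$. Then*

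$$\sup_\mu|\beta(\mu)-\Phi(-\xi_\alpha+\Delta)|\to0\tag{4.1}$$

*if and only if* (3.4) *holds and $L\to0$.*

**Proof.** If $L\to0$, then $\sum_{i,k}\min(y_{ik}^4/t^4,1)\to0$ in probability, and so do $V$ and $D$. Together with (3.4), this reduces (3.7) to (4.1).

Conversely, assume (4.1). Take $t=1$, and write $\xi=\xi_\alpha>0$ and $Y=D/\sqrt{1+V}$. By (3.5), $E(Y\mid V)=0$ and $EY^2\le C$.

Suppose that $\lambda=\lambda_{\max}(\Psi)\to\lambda_0>0$ along a subsequence. Let $\nu$ be a leading eigenvector of length $x$. Then $\Delta=x^2/\sqrt2$ and

$$\sqrt2\,Q=(x+\sqrt\lambda\,\zeta_1)^2-\lambda+Q',$$

where $\zeta_1$ is standard normal and $Q'$ is independent of it, centered, and of variance at most 2. The events $|\zeta_1+x/\sqrt\lambda|\le1$, $Q'\le\xi/4$ and $Y\le\xi/4$ are independent, and together they imply $Z^*\le\xi/2$. By Cantelli's inequality the last two have probabilities bounded away from zero. So (3.6) and (4.1) give

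$$\Phi(\xi-x^2/\sqrt2)\ge c\,P(|\zeta_1+x/\sqrt{\lambda_0}|\le1),$$

with $c>0$ free of $x$. This is false for large $x$, which proves (3.4).

Next, along a subsequence, let $(Y,V)$ converge in law to $(Y_0,V_0)$ in $\mathbb R\times[0,\infty]$. Uniform integrability gives $E(Y_0\mid V_0)=0$. For fixed $\Delta\ge0$, Theorem 3.1 shows that $Z$ converges in law to $Z_\Delta=Y_0+(\zeta+\Delta)/\sqrt{1+V_0}$. Therefore

$$P(Z_\Delta>\xi)\le\Phi(\Delta-\xi)\le P(Z_\Delta\ge\xi).$$

Letting $\Delta\to\infty$, we find $Y_0\ge\xi$ almost surely on $\{V_0=\infty\}$. As $E(Y_0\mid V_0)=0$, that event is null. Consequently

$$E\,\Phi\big(\Delta+(Y_0-\xi)\sqrt{1+V_0}\big)=\Phi(\Delta-\xi),\qquad\Delta\ge0.$$

Both sides are analytic in $\Delta$, so the identity holds on $\mathbb R$. Convolution with a normal law is injective, whence $(Y_0-\xi)\sqrt{1+V_0}=-\xi$ almost surely. Thus $Y_0=\xi\{1-(1+V_0)^{-1/2}\}$, and $EY_0=0$ forces $V_0=0$.

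It follows that $V\to0$ in probability. Independence and $1-e^{-u}\ge\min(u,1)/2$ give $Ee^{-V}\le e^{-L/2}$, so $L\to0$. The theorem is proved.

**Corollary 4.1.** *Assume* (a), (b) *and $\alpha\in(0,1/2)$. Let the factors have mean zero, variance one and uniformly integrable squares.*

(i) *Formula* (1.2) *holds uniformly in $\mu$ if and only if* (1.3) *holds and*

$$N\sum_kE\min\Big(\frac{\|\gamma_k\|^4z_{1k}^4}{N^2\,\mathrm{tr}\Sigma^2},\,1\Big)\to0.\tag{4.2}$$

(ii) *Let $p=O(N^\rho)$ with $\rho>0$, and put $q=4(1+\rho)/(2+\rho)$. Then* (4.2) *holds for every sequence $\Gamma$ if*

$$\sup_{n,k}\ x^{q}P(|z_{1k}|>x)\to0\qquad(x\to\infty).\tag{4.3}$$

(iii) *Let $\Gamma=I_p$, let $p\asymp N^\rho$ as $N$ runs through the integers, and let the factors have a fixed common law. Then* (4.3) *is also necessary for* (1.2) *to hold uniformly in $\mu$.*

**Remark 4.1.** For $\rho=1$ the exponent is $q=8/3$. Under (1.3), the necessity of $L\to0$ uses only shifts with bounded $\Delta$, and these satisfy the condition of Bai and Saranadasa on $\mu$.

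With bounded fourth moments, the left side of (4.2) is $O(1/N)$. Their theorem thus follows without its restrictions on $p/n$ and $\mu$. Sufficiency does not use $\alpha<1/2$. It also covers their case $m=\infty$: since $m$ is unrestricted here, the $L^2$-convergent series $\Gamma\mathbf z_i$ may be cut at an arbitrarily large $m_n$.

**Proof.** By Lemma 3.1(ii), $t^4\sim N^2\mathrm{tr}\Sigma^2$, (3.4) is equivalent to (1.3), and (4.1) is equivalent to the uniform version of (1.2). The medians lie in $[-1,1]$ and $\sum_k\|\gamma_k\|^4\le\mathrm{tr}\Sigma^2$. Hence $L$ and the left side of (4.2) bound each other up to a constant factor and a term $O(1/N)$. This gives (i).

For (ii), put $\pi_k=\|\gamma_k\|^2/\|\Sigma\|_F$ and $r=q/2\in(1,2)$. Since $\sum\pi_k\le\sqrt p$ and $\sum\pi_k^2\le1$, Hölder's inequality gives

$$\sum_k\pi_k^r\le p^{(2-r)/2}=O(N^{r-1}).$$

Integrating (4.3) yields $E\min(z_{1k}^4/x^4,1)=o(x^{-q})$ uniformly. Take $x^2=N/\pi_k\ge N$. The left side of (4.2) is then $o(N^{1-r}\sum\pi_k^r)=o(1)$.

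For (iii), (4.2) implies $NpP(|z_{11}|>x_N)\to0$, where $x_N^2=N\sqrt p$. Since $Np\asymp x_N^q$ and $x_N\asymp N^{(2+\rho)/4}$, monotonicity of the tail gives (4.3).

## 5. Discussion on Size and Power under Heavy Tails

Failure of (1.2) need not invalidate the test. For moderately balanced samples, the inflation by $V$ outweighs the noise $D$.

**Theorem 5.1.** *For each $\alpha\in(0,1/2)$ there is a neighborhood of $1/2$, depending only on $\alpha$, such that for $\kappa$ in it,* (a)–(c) *and* (3.4) *imply $\limsup\beta(0)\le\alpha$. For $\alpha=0.05$ the neighborhood contains $[1/3,2/3]$.*

**Remark 5.1.** The law of the factors may change with $n$. For the loading matrices of Lemma 3.1(i), the bound is therefore uniform over all continuous common laws of the factors.

**Proof.** A random permutation of fixed numbers is negatively associated (Joag-Dev and Proschan (1983)). So for nonnegative functions of distinct coordinates, all monotone in the same direction, the expected product is at most the product of the expectations. Also, a centered variable with range of length $R$ has moment generating function at most $e^{u^2R^2/8}$ (Hoeffding (1963)). Applying both facts to the permuted $\varepsilon_i$ in each column, we get

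$$E(e^{uD}\mid\mathcal C)\le e^{u^2\sigma_n^2V/2},\qquad\sigma_n^2=\frac{h^2N^2}{8N_1N_2}\to\sigma^2=\frac{(1-2\kappa)^2}{8\kappa^2(1-\kappa)^2}.$$

Let $x>0$, $s=\sqrt{1+V}$ and $\theta(x)=\Phi'(x)/\Phi(-x)$. Log-concavity gives $\Phi(-x+u)\le\Phi(-x)e^{\theta(x)u}$ for all real $u$. By this and by Chernoff's bound, $P(\zeta+D>xs\mid\mathcal C)$ is at most each of

$$\Phi(-x)\exp\Big[\theta(x)(s-1)\Big\{\frac{\theta(x)\sigma_n^2(s+1)}2-x\Big\}\Big],\qquad\exp\Big\{-\frac{x^2}{2(\sigma_n^2+s^{-2})}\Big\}.$$

Suppose that some $s_0\ge1$ satisfies

$$\theta(\xi_\alpha)\sigma^2(s_0+1)<2\xi_\alpha,\qquad\exp\Big\{-\frac{\xi_\alpha^2}{2(\sigma^2+s_0^{-2})}\Big\}<\alpha.\tag{5.1}$$

Use the first bound for $s\le s_0$ and the second for $s>s_0$. For $x$ near $\xi_\alpha$ and large $n$, the conditional probability is then at most $\Phi(-x)$. Theorem 3.1 gives $\limsup\beta(0)\le\alpha$.

Condition (5.1) is met by taking $s_0$ large and then $\sigma^2$ small. For $\alpha=0.05$ and $\kappa\in[1/3,2/3]$, we have $\sigma^2\le9/32$, $\xi_\alpha>1.64$ and $\theta(\xi_\alpha)<2.07$. With $s_0=3$, the left sides in (5.1) are below $2.33$ and $0.04$. This completes the proof.

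We now evaluate the power at and below the exponent $8/3$. Let $E_1<E_2<\cdots$ be the points of a unit rate Poisson process. Independently, let $\eta_j$ be i.i.d., equal to $\sqrt{(1-\kappa)/\kappa}$ with probability $\kappa$ and to $-\sqrt{\kappa/(1-\kappa)}$ otherwise. For $0<q<4$ the following series converge almost surely:

$$S=\frac{1-2\kappa}{\sqrt{2\kappa(1-\kappa)}}\sum_j\eta_jE_j^{-2/q},\qquad U=\sum_jE_j^{-4/q}.$$

**Theorem 5.2.** *Assume* (a), (b) *and $\alpha\in(0,1/2)$. Let the factors have a fixed common law with $P(|z_{11}|>x)\sim cx^{-q}$, $c>0$. Suppose that all $\|\gamma_k\|=1$, that $\Gamma\Gamma'$ satisfies* (1.3), *and that $m/N\to y$ and $\|\Gamma\Gamma'\|_F^2/N\to\omega$ with $y,\omega\in(0,\infty)$. Put $\ell_N=(cNm)^{2/q}$.*

(i) *If $q=8/3$ and $\vartheta=(cy)^{3/4}/(\sqrt\omega\,\mathrm{Var}\,z_{11})$, then uniformly in $\mu$,*

$$\beta(\mu)-E\,\Phi\big(-\xi_\alpha\sqrt{1+\vartheta^2U}+\Delta+\vartheta S\big)\to0 .$$

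(ii) *If $0<q<8/3$ and $N_1N_2\|\mu\|^2/(\sqrt2\,\ell_N)\to\Delta_0<\infty$, then*

$$\beta(\mu)\to P\big(S+\Delta_0>\xi_\alpha\sqrt U\big).$$

**Proof.** Lemma 3.1(i) applies. Let $Y_1\ge Y_2\ge\cdots$ be the $Nm$ values $y_{ik}^2/\ell_N$ in decreasing order. Since $NmP(y_{11}^2>x\ell_N)\to x^{-q/2}$, Poisson convergence gives $(Y_j)_{j\le J}\to(E_j^{-2/q})_{j\le J}$ in law for each $J$. The expected sum of the $Y_j^2$ with $Y_j\le\delta$ is at most $C\delta^{2-q/2}$. Hence $\sum_{j>J}Y_j^2$ vanishes in probability as $n\to\infty$ and then $J\to\infty$.

Given the $Y_j$, their positions $(i,k)$ are uniformly permuted. The weights $\varepsilon_i$ of the first $J$ therefore converge to $\eta_1,\dots,\eta_J$. As in (2.2), the weighted sum of the others has conditional second moment at most $2\sum_{j>J}Y_j^2$. With $\vartheta_n=\ell_N/t^2$, it follows that

$$(D/\vartheta_n,\ V/\vartheta_n^2)\to(S,U)\quad\text{in law}.$$

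Equation (3.2) reads $t^2\sim\sqrt\omega N^{3/2}v_1(t)$, and (3.1) shows that $t\to\infty$. If $q=8/3$, then $v_1(t)\to\mathrm{Var}\,z_{11}$ and $\vartheta_n\to\vartheta$, so (3.7) gives (i).

If $q<8/3$, choose $r$ with $3q/4<r<\min(q,2)$. Then $v_1(t)\le t^{2-r}E|y_{11}|^r$, so $t^2=O(N^{3/r})=o(\ell_N)$. Thus $\vartheta_n\to\infty$ and $\Delta/\vartheta_n\to\Delta_0$. By Theorem 3.1, $Z\to(S+\Delta_0)/\sqrt U$ in law.

This limit has no atom at $\xi_\alpha$. Indeed, given all the other variables, $E_1$ has a density, and $\xi_\alpha\sqrt U-S$ is strictly convex in $E_1^{-2/q}$. This proves (ii).

In the setting of Theorem 5.2 with $2<q<8/3$, the covariance matrix exists, yet the power at the shifts $\|\mu\|^2\asymp N^{-1/2}$ suggested by (1.2) has the same limit as the size. The relevant order is instead $N^{4/q-2}$.

For $q<8/3$ and $\kappa=1/2$ we have $S=0$, so the size tends to zero. On the other hand, as $q\downarrow0$ the first terms of $S$ and $U$ dominate. For $\kappa=1/5$, the ratio $S/\sqrt U$ then tends to a variable that equals $3/\sqrt2>\xi_{0.05}$ with probability $1/5$ and is negative otherwise. The limiting size of the 5% test thus approaches 20%, so some restriction on $\kappa$ in Theorem 5.1 is unavoidable.

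These conclusions concern the statistic (1.1); the exponent $8/3$ is not claimed to be a barrier for other tests. Our arguments also use independent factors and a common error law, and do not cover the unequal covariances allowed by Chen and Qin (2010) and Wang and Xu (2022).

## Appendix. Asymptotics Related to $T$, $D$ and $V$

**A.1. Preliminary bounds.** Recall that $t=1$. Put

$$w_k=Nv_k,\qquad\psi_k=\mathbf g_k'\Psi\mathbf g_k=\sum_lw_lr_{kl}^2,\qquad L_k=NE\min(y_{1k}^4,1),\qquad H_k=NE\min(|y_{1k}|^3,1).$$

We have $\sum w_k^2\le\|\Psi\|_F^2=1$, $\psi_k\le1$, $c_k^2\le v_k$ and $Ea_{1k}^4\le\min(4v_k,16L_k/N)$. By (b), the $\varepsilon_i$ and $h$ are bounded. Let

$$\Xi=\sum_kL_k\mathbf g_k\mathbf g_k',\qquad\chi=\lambda_{\max}(\Xi),\qquad\chi'=\sup_{\|\mathbf u\|=1}\sum_kH_k|\mathbf g_k'\mathbf u|.$$

We claim that

$$\chi\to0,\qquad\chi'=o(\sqrt{1+L}),\qquad\sum_kL_k\psi_k\le\sqrt{\chi L}.\tag{A.1}$$

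Put $w_k^\delta=NE[\min(y_{1k}^2,1);y_{1k}^2>\delta w_k]$. Condition (c) says that $\lambda_\delta=\lambda_{\max}(\sum w_k^\delta\mathbf g_k\mathbf g_k')\to0$. Splitting at $y_{1k}^2=\delta w_k$ and using (3.1), we obtain

$$L_k\le2\delta w_k+w_k^\delta,\qquad H_k\le2\sqrt\delta\,w_k^{3/2}+(w_k^\delta L_k)^{1/2}.$$

Hence $\chi\le2\delta+\lambda_\delta$ and, by Cauchy–Schwarz, $\chi'\le2\sqrt\delta+\sqrt{\lambda_\delta L}$. Since $\delta$ is arbitrary, the first two claims follow. The third is $\mathrm{tr}(\Xi\Psi)\le\|\Xi\|_F\le(\chi\,\mathrm{tr}\,\Xi)^{1/2}$.

The sum $\sum_{i,k}\min(y_{ik}^4,1)\le V$ has mean $L$ and variance at most $L$. So $P(V<L/2)\le4/L$, which proves $1+L=O_p(1+V)$.

We next control the large entries without any moments. Write $I=(i,k)$ and $J=(j,l)$ for cells, with $r_{IJ}=r_{kl}$ and $v_J=v_l$. Call $I$ *large* if $|y_I|>1$. Define

$$R=\sum_{I\text{ large}}y_I^4\sum_{J\ne I}r_{IJ}^2\{\min(y_J^2,1)+v_J\},\qquad\theta_I=E\frac{y_I^4\,1(|y_I|>1)}{1+V}.$$

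For $J\ne I$, the ratio defining $\theta_I$ is nonincreasing in $|y_J|$, whereas $\min(y_J^2,1)$ is nondecreasing. Given all other entries, their covariance is therefore nonpositive. With (3.1), this gives

$$E\frac R{1+V}\le3\sum_I\theta_I\psi_k=3\,\mathrm{tr}(\Theta\Psi),\qquad\Theta=\sum_I\theta_I\mathbf g_k\mathbf g_k'.$$

Here $\mathrm{tr}\,\Theta\le1$. Also $\Theta\preceq\Xi$, because $\theta_I\le P(|y_I|>1)\le L_k/N$. Thus $\mathrm{tr}(\Theta\Psi)\le\|\Theta\|_F\le\sqrt\chi$, and

$$R=o_p(1+V).\tag{A.2}$$

Write $\hat y_I=y_I-c_k=a_I+b_I$, so that $|b_I|\le|y_I|1(|y_I|>1)$. If $f$ and $f'$ are any of the arrays $\hat y,a,b$, then

$$\sum_{I\ne J,\ I\text{ or }J\text{ large}}r_{IJ}^2f_I^2f_J'^2\le CR.\tag{A.3}$$

To see this, note that $f_I^2\le4y_I^2\le4y_I^4$ at a large cell, and $f_J^2\le2(y_J^2+v_J)$ at any other cell. If both cells are large, use $2y_I^2y_J^2\le y_I^4+y_J^4$.

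**A.2. The proof of (3.8).** We have $\|A\|_F=\|\sum_kW_k\mathbf g_k\mathbf g_k'\|_F$ and $W_k=\sum_i\hat y_{ik}^2-N(\bar a_k+\bar b_k)^2$. The norm $\|\sum_ku_k\mathbf g_k\mathbf g_k'\|_F$ is nondecreasing in the nonnegative weights $u_k$, so the two means may be treated separately.

Since $E(N\bar a_k^2)=v_k$ and $E(N\bar a_k^2)^2\le3v_k^2+16L_k/N^2$,

$$E\Big\|\sum_kN\bar a_k^2\,\mathbf g_k\mathbf g_k'\Big\|_F^2\le\frac{3+16L}{N^2}.$$

If column $k$ has $n_k$ large cells, then $N\bar b_k^2\le(n_k/N)\sum_ib_{ik}^2$. Its square is at most $N^{-2}\sum_ib_{ik}^4$ if $n_k\le1$, and at most $2(n_k-1)\sum_ib_{ik}^4$ otherwise. Products from different columns are covered by (A.3). Hence

$$\Big\|\sum_kN\bar b_k^2\,\mathbf g_k\mathbf g_k'\Big\|_F^2\le\frac V{N^2}+CR.$$

Both squared norms are $o_p(1+V)$. It remains to consider

$$\Big\|\sum_I\hat y_I^2\,\mathbf g_k\mathbf g_k'\Big\|_F^2=\sum_I\hat y_I^4+\sum_{I\ne J}r_{IJ}^2a_I^2a_J^2+O(R),$$

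where (A.3) was used again. Since $N\sum c_k^4\le1/N$, Minkowski's inequality shows that the first sum is $V+o(1+V)$. The second sum has mean $1-N^{-1}\sum w_k^2\to1$. Expanding it in the independent variables $a_I^2-v_I$, we bound its variance by

$$4\sum_IEa_I^4\,\psi_k^2+2\sum_{I\ne J}r_{IJ}^4\,Ea_I^4\,Ea_J^4\le C\sum_kL_k\psi_k=o(1+L).$$

The second sum is therefore $1+o_p(1+V)$, and (3.8) follows.

**A.3. The proof of (3.9).** Put $\omega_{ij}=\varepsilon_i\varepsilon_j+1/d$ for $i\ne j$. Replacing $y$ by $\hat y$ changes neither $X_k$ nor $W_k$. By (2.1),

$$\Omega=h\sum_{i,k}\varepsilon_i\hat y_{ik}^2+\Omega_0(\hat y),\qquad\Omega_0(f)=\sum_k\sum_{i\ne j}\omega_{ij}f_{ik}f_{jk}+\sum_{k\ne l}r_{kl}X_k(f)X_l(f).$$

The first term of $\Omega$ equals $\sqrt2D-2h\sum_kc_kX_k(y)$. By (2.2), the last sum has conditional second moment at most $2\sum v_kW_k\le2\|A\|_F/N$, and is negligible.

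We show next that

$$E\big[\{\Omega_0(\hat y)-\Omega_0(a)\}^2\mid\mathcal C\big]\le CR.\tag{A.4}$$

For $k\ne l$, write

$$X_k(\hat y)X_l(\hat y)-X_k(a)X_l(a)=X_k(b)X_l(\hat y)+X_k(a)X_l(b).$$

Different unordered pairs $\{k,l\}$ give conditionally orthogonal terms. Hence (2.2) and (A.3) bound their contribution by $CR$.

For the terms within a column, note that the $\omega_{ij}$ are bounded, have bounded row sums $1-\varepsilon_i^2$, and have total zero. Consequently the sum of $\omega_{ij}\omega_{i'j'}$ is $O(N^2)$ over each of three classes: pairs sharing two indices, one index, or none. For a uniform permutation $\pi$, the variables $\omega_{\pi(i)\pi(j)}$ are thus centered, with covariances $O(1)$, $O(N^{-1})$ and $O(N^{-2})$ in the three classes. Their covariance matrix has bounded absolute row sums. So for any fixed numbers $f_{ij}$,

$$E\Big(\sum_{i\ne j}\omega_{\pi(i)\pi(j)}f_{ij}\Big)^2\le C\sum_{i\ne j}f_{ij}^2.$$

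Apply this, given $\mathcal C$, to $f_{ij}=\hat y_{ik}\hat y_{jk}-a_{ik}a_{jk}$, which vanishes unless one of the two cells is large. Summing over the independent columns and using (A.3) proves (A.4).

Furthermore,

$$\Omega_0(a)-\sum_{i\ne j}\varepsilon_i\varepsilon_j\mathbf a_i'\mathbf a_j=\frac1d\sum_k\sum_{i\ne j}a_{ik}a_{jk}+\sum_i\varepsilon_i^2\sum_{k\ne l}r_{kl}a_{ik}a_{il},$$

and the right side has second moment $O(1/N)$. Thus

$$\Omega=\sqrt2D+\sum_{i\ne j}\varepsilon_i\varepsilon_j\mathbf a_i'\mathbf a_j+o_p(\sqrt{1+V})=O_p(\sqrt{1+V}).$$

By (2.4) and (3.8), $\mathrm{tr}K=o_p(\sqrt{1+V})$.

In the linear term of (2.5), write $X_k(y)=X_k(a)+X_k(b)$. The first part yields the linear term of $T$. For the second,

$$E\Big[\Big(\sum_kX_k(b)\,\mathbf g_k'\nu\Big)^2\ \Big|\ \mathcal C\Big]\le2\sqrt V\sum_{I\text{ large}}(\mathbf g_k'\nu)^2,$$

and the last sum has mean at most $\chi\|\nu\|^2$. This part is therefore $o_p(V^{1/4}\|\nu\|)=o_p(\sqrt{1+V}+\|\nu\|^2)$. Substitution in (2.5) gives (3.9), and Lemma 3.2 is established.

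**A.4. The proof of Lemma 3.3.** Constants may now depend on $x$ and on the arguments $u_0,u_1,u_2$ of the characteristic function. We have $ED^x=0$, $\mathrm{Var}D^x\le CL$ and $EV^x\le CL$, which gives tightness.

Write $u_1D^x+u_2V^x=\sum_{i,k}F_{ik}$, where $F_{ik}$ is a function of $y_{ik}$ with $|F_{ik}|\le C\min(y_{ik}^2,1)$. Then $F_i=\sum_k(F_{ik}-EF_{ik})$ satisfies $EF_i^2\le C/N$.

Let $\tilde a_{ik}\sim N(0,v_k)$ be independent of each other and of the data, and put $\tilde{\mathbf a}_i=\sum_k\tilde a_{ik}\mathbf g_k$. Replace $\mathbf a_i$ by $\tilde{\mathbf a}_i$ in $T$, one $i$ at a time, leaving every $F_i$ unchanged. At step $i$, the part of $T$ involving that row changes from $\Lambda_i=2\varepsilon_i\mathbf a_i'\mathbf s_i$ to $\tilde\Lambda_i=2\varepsilon_i\tilde{\mathbf a}_i'\mathbf s_i$, where

$$\mathbf s_i=\nu+\sum_{j<i}\varepsilon_j\tilde{\mathbf a}_j+\sum_{j>i}\varepsilon_j\mathbf a_j,\qquad\mathrm{Cov}(\mathbf s_i)\preceq\Psi.$$

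Given the other rows, $\Lambda_i$ and $\tilde\Lambda_i$ are centered with equal variances, and $\tilde\Lambda_i$ is independent of $F_i$. By Taylor's formula, step $i$ changes the joint characteristic function by at most

$$C\,E\big\{|\mathbf f_i'\mathbf s_i|+|F_i|(\Lambda_i^2+\tilde\Lambda_i^2)+|\Lambda_i|^3+|\tilde\Lambda_i|^3\big\},\qquad\mathbf f_i=E(e^{\mathrm iF_i}\mathbf a_i).\tag{A.5}$$

Independence of the factors and Hölder's inequality give

$$|E(e^{\mathrm iF_i}a_{ik})|\le|E\{(e^{\mathrm iF_{ik}}-1)a_{ik}\}|\le CH_k/N.$$

Hence $\|\mathbf f_i\|\le C\chi'/N$. As $\mathbf f_i$ is nonrandom, $E|\mathbf f_i'\mathbf s_i|\le C\|\mathbf f_i\|$. By (A.1), the first terms in (A.5) sum to $o(1)$.

For the other terms, observe that $(\mathbf s_i-\nu)'\Psi(\mathbf s_i-\nu)$ is a quadratic form in independent centered variables. Its mean is at most 1 and its variance is at most $2\,\mathrm{tr}\Psi^4+C\sum L_k\psi_k^2\le C$. Thus $E(\mathbf s_i'\Psi\mathbf s_i)^2\le C$ and $\sum_iE\Lambda_i^2\le C$.

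For independent centered $Y_j$, one has $E(\sum Y_j)^4\le3(\sum EY_j^2)^2+\sum EY_j^4$. This gives first $E(\mathbf g_k'\mathbf s_i)^4\le C\{(\mathbf g_k'\nu)^2+\psi_k\}$, and then

$$\sum_iE\Lambda_i^4\le\frac CN+C\sum_kL_k\{(\mathbf g_k'\nu)^2+\psi_k\}\le C\big(N^{-1}+\chi+\sqrt{\chi L}\big)\to0.$$

Also $E\tilde\Lambda_i^4\le3E\Lambda_i^4$. By Cauchy–Schwarz, the remaining terms in (A.5) sum to $o(1)$.

After all replacements, $T$ has become

$$\Big\|\nu+\sum_i\varepsilon_i\tilde{\mathbf a}_i\Big\|^2-\|\nu\|^2-\sum_i\varepsilon_i^2\|\tilde{\mathbf a}_i\|^2 .$$

The vector $\sum_i\varepsilon_i\tilde{\mathbf a}_i$ is $N_p(0,\Psi)$ and independent of the data, so it may be taken as $\sqrt{N_1N_2}\,\mathbf G$. The last sum has mean $\mathrm{tr}\Psi$ and variance $2N^{-2}\sum\varepsilon_i^4\to0$. The displayed variable is therefore $T^*+o_p(1)$, which proves the lemma.
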